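# Minimizing locally Lipschitz functions with polylogarithmic dependence on the stationarity tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a locally Lipschitz function on $\mathbb R^n$ with a bounded level set and seek a point whose Goldstein $\epsilon$-subdifferential contains a vector of norm at most $\delta$. The known general complexity bounds are polynomial in $1/\delta$. We present a randomized variable metric method that, given a Lipschitz bound $L$, uses $O(Mn^6\log^2(4L/\delta))$ exact function values, up to one further logarithmic factor. Here $M$ is the packing number of the level set at scale $\epsilon/4$. It does not depend on $\delta$, but it may be exponential in $n$. The method stores a direction and a metric for each region visited, and bisects along the long path generated by the stored directions. In every fixed dimension $n\ge2$, the dependence on $M$ is optimal up to logarithmic factors. By contrast, the Goldstein quasi-Newton method can need $\Omega(1/\delta)$ iterations with $n=3$ and $M,L$ bounded, whichever positive definite matrices it uses.

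**AMS(2010):** 49J52; 90C56; 90C26; 90C60.

**Keywords:** Variable metric method; Goldstein subdifferential; Line search algorithm; Oracle complexity; Locally Lipschitz functions.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. We study the problem

$$\min_{x\in\mathbb R^n}f(x)\tag{1}$$

from a starting point $x_1$ whose level set $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded. A point $x$ is *$(\epsilon,\delta)$-stationary* if its Goldstein subdifferential $\partial_\epsilon f(x)$ contains a vector of norm at most $\delta$. As in [2], $\epsilon$ is the radius and $\delta$ is the tolerance. Many authors interchange the two letters.

Goldstein's method [9] moves against the shortest vector in $\partial_\epsilon f(x)$, and an implementable version is given in [15]. Akbari [2] measures length in a variable metric $B_k$. For a fixed radius, a bounded level set, and matrices with eigenvalues bounded above and away from zero, it is proved in [2] that the shortest vectors tend to zero. The purpose of a variable metric is fast convergence, but no rate is given there. We ask how fast the tolerance can be reduced in this same setting.

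Put $\Delta=f(x_1)-\min f$, and let $L$ be a Lipschitz constant. Randomized methods find an $(\epsilon,\delta)$-stationary point with $\tilde O(\Delta L^2/(\epsilon\delta^3))$ first-order oracle calls [20, 6], with $\tilde O(n\Delta L/(\epsilon\delta^2))$ such calls [6], or with $O(n\Delta L^2/(\epsilon\delta^3))$ function values [14]. Kornowski [13] gives a lower bound matching the first estimate, in a dimension that grows with the accuracy. Polylogarithmic rates are known under local growth and regularity conditions [7, 12]. For smooth functions on a square, finding a gradient of norm $\delta$ takes a number of queries polynomial in $1/\delta$ [19, 4].

If subgradients are available and point outward on the boundary of a known box, simplicial fixed point methods [18] give an $(\epsilon,0)$-stationary point. That boundary condition does not follow from boundedness of $\mathcal L$, and the point found need not lie in $\mathcal L$.

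We show that boundedness of $\mathcal L$ is enough for polylogarithmic dependence on $1/\delta$. Let $M$ be the largest number of points of $\mathcal L$ with pairwise distances greater than $\epsilon/4$, and put

$$\lambda=\log\frac{4L}{\delta},\qquad R=\min\Big\{M,\ 1+\frac{32\Delta}{\epsilon\delta}\Big\}.$$

Given $L$, our method finds an $(\epsilon,\delta)$-stationary point in $\mathcal L$, with probability at least $1-q$, from

$$O\Big(R\,n^6\lambda^2\log\frac{2nR\lambda}{q}\Big)\tag{2}$$

exact function values (Theorem 2). The main point is the bound $R\le M$, which does not involve $\delta$. To our knowledge, (2) is the first bound polylogarithmic in $1/\delta$ for this class of functions. The number $M$ can be exponential in $n$. In fixed dimension $n\ge2$, however, the factor $R$ is necessary up to logarithms, even if derivatives are available (Theorem 3).

The method keeps all its old directions. Together they form a vector field, which can be followed for very many steps without evaluating $f$. Since $f$ cannot decrease at a fixed rate forever, some step of this path fails, and bisection finds one. The failure is used to improve the metric of the region in which it occurs.

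Several tools come from earlier work. Cutting planes for Goldstein directions were used in [6], and the shallow cut update is classical [10]. Running the ellipsoid method on a system known to be infeasible recalls [16]. Our cuts rest on a quantitative form of the principle of Fitzpatrick and Preiss [8, 17] that a Lipschitz function is almost affine where a slope is almost maximal.

Section 2 fixes the notation. Section 3 studies the effect of storing directions when the subproblem of [2] is solved exactly. Section 4 presents the implementable method and proves (2). Its two search procedures are analyzed in Section 5. Lower bounds are proved in Section 6.

## 2 Preliminaries

The norm is Euclidean, $\mathbb B$ is the closed unit ball, and $\hat z=z/\|z\|$. We write $\partial f$ for the Clarke subdifferential, and

$$\partial_\epsilon f(x)=\operatorname{cl}\operatorname{conv}\bigcup_{\|y-x\|\le\epsilon}\partial f(y).$$

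We use two facts from [5]. First, $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$, and any null set of points may be ignored. Second, Lebourg's mean value theorem gives

$$f(y')-f(y)\le\max_{\xi\in\partial_\epsilon f(c)}\xi^T(y'-y)\qquad\text{for }y,y'\in c+\epsilon\mathbb B.\tag{3}$$

Throughout, $L$ is a Lipschitz constant of $f$ on the compact set $\mathcal L+2\epsilon\mathbb B$, and $0<\delta\le L$. Thus $e^\lambda\ge4$. Function values and real arithmetic are exact.

Let $B$ be positive definite, and let $v$ minimize $\xi^TB^{-1}\xi$ over $\partial_\epsilon f(c)$. If $v\ne0$, the optimality condition shows, as in [2], that $d=-B^{-1}v/\|B^{-1}v\|$ satisfies

$$\xi^Td\le v^Td<0\qquad\text{for all }\xi\in\partial_\epsilon f(c).\tag{4}$$

For $c\in\mathcal L$, define the set of good directions

$$U(c)=\{u\in2\mathbb B:\ \xi^Tu\le-\delta/2\ \text{ for all }\xi\in\partial_\epsilon f(c)\}.$$

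**Lemma 1.** *If $c\in\mathcal L$ is not $(\epsilon,\delta)$-stationary, then $U(c)$ contains a ball of radius $\delta/(2L)$.*

*Proof.* With $B=I$, (4) gives a unit vector $d$ such that $\xi^Td<-\delta$ on $\partial_\epsilon f(c)$. Since $\|\xi\|\le L$, the ball with center $d$ has the required property. □

## 3 Generalized quasi-Newton method with stored directions

In this section the direction subproblem is solved exactly. We first show that the method of [2] can be slow. By (4), the next result applies to it for all positive definite matrices $B_k$.

**Proposition 1.** *Let $n=3$, $\epsilon=1$ and $\omega\ge1000$. There are $f$ and $x_1$, with $L$, $\Delta$ and $\operatorname{diam}\mathcal L$ bounded by absolute constants, that have the following property. If a sequence in $\mathcal L$ starts at $x_1$ and satisfies*

$$\xi^T(x_{k+1}-x_k)\le0\qquad\text{for all }\xi\in\partial_1f(x_k),$$

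*then $\operatorname{dist}(0,\partial_1f(x_k))\ge1/(22\omega)$ for all $k\le\omega/88$.*

*Proof.* Write $x=(z,s)\in\mathbb R^2\times\mathbb R$. Let $x_1=(15,0,0)$ and

$$f(z,s)=\frac{z_1\cos\omega s+z_2\sin\omega s}{\omega}+\operatorname{dist}(\|z\|,[10,20])+4|s-3|.$$

On $\mathcal L$ we have $\|z\|\le33$ and $|s-3|\le4$, so we may take $L=41$.

Suppose that $x_k=(z,s)$ has $|s|\le1/8$. Since $f(x_k)\le12+15/\omega$, we have $9.4\le\|z\|\le20.6$. Hence the unit ball around $x_k$ contains points $(z',s')$ with a fixed $z'$, $10<\|z'\|<20$, and with $\omega s'$ running through a full period. At these points the $z$-part of $\nabla f$ has norm $1/\omega$, and the last component takes both values $6$ and $-6$. The hypothesis therefore gives $6|s_{k+1}-s_k|\le66/\omega$. By induction, $|s_k|\le1/8$ for $k\le\omega/88$.

For such an iterate, let $\sigma=1$ if $\|z\|\le15$ and $\sigma=-1$ otherwise. Put $Jz=(-z_2,z_1)$ and

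$$u=\big(\omega(Jz+2\sigma\hat z),\,1\big).$$

Consider $(z',s')\in x_k+\mathbb B$. The derivative of the first term of $f$ along $u$ is

$$(\cos\omega s',\sin\omega s')\big(J(z-z')+2\sigma\hat z\big)\le3.$$

The subgradients of the second term are nonnegative multiples of $(-\sigma\hat z',0)$. Their products with $u$ are nonpositive, because $|\hat z'^TJz|\le1$ and $\hat z'^T\hat z\ge0.9$. The third term contributes $-4$. Thus $\xi^Tu\le-1$ on $\partial_1f(x_k)$, while $\|u\|\le22\omega$. □

The descent directions in this example follow a helix of very small pitch. A direction computed on one turn is still valid on the next, which suggests the following algorithm.

**Algorithm 1** Conceptual method with stored directions

**Step 0 (Initialization):** Set $k=1$.

**Step 1 (Direction):** Choose any positive definite $B_k$, and let $v_k$ minimize $\xi^TB_k^{-1}\xi$ over $\partial_\epsilon f(x_k)$. **If** $v_k=0$, **stop**. Otherwise store $x_k$ and $d_k=-B_k^{-1}v_k/\|B_k^{-1}v_k\|$.

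**Step 2 (Following the stored directions):** Set $y=x_k$. **While** $\|y-x_j\|\le\epsilon/2$ for some $j\le k$, replace $y$ by $y+\frac\epsilon2d_j$.

**Step 3 (Updating):** Set $x_{k+1}=y$, increase $k$ by one, and **go to Step 1**.

**Theorem 1.** *Let $f$ be locally Lipschitz and let $\mathcal L$ be bounded. For arbitrary positive definite matrices $B_k$, Algorithm 1 stops after at most $M$ iterations at a point with $0\in\partial_\epsilon f(x_k)$.*

*Proof.* By (3) and (4), each pass of the loop in Step 2 lowers $f$ by at least $\frac\epsilon2\min_{j\le k}|v_j^Td_j|>0$. Since $f$ is bounded below, the loop ends. The iterates lie in $\mathcal L$ and are more than $\epsilon/2$ apart, so there are at most $M$ of them. □

Algorithm 1 needs the whole set $\partial_\epsilon f(x_k)$, and its inner loop may be very long. We now remove both drawbacks.

## 4 Variable metric method and global convergence

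Set

$$t=\tfrac14\epsilon e^{-5\lambda},\qquad \beta=\frac1{2n},\qquad K=\lfloor32n^2\lambda\rfloor+1.$$

The method keeps a list of *records*. A record consists of a center $c$, a direction $d$ and an invertible matrix $A$. The ellipsoid $E=d+A\mathbb B$ is meant to contain $U(c)$, and $(AA^T)^{-1}$ is the local metric. A record is *admissible* if

$$c\in\mathcal L,\qquad\|d\|\le2,\qquad\|A\|\le2e^{5\lambda}.$$

Given a unit vector $g$, we update a record by

$$d_+=d-\frac{\beta(1-\beta)}{2(1+\beta)}Ag,\qquad A_+=\sqrt{1+\tfrac54\beta^2}\;A\Big(I-\big(1-(1+\beta)^{-1/2}\big)gg^T\Big).\tag{5}$$

**Lemma 2.** *The ellipsoid $E_+=d_++A_+\mathbb B$ contains every $u\in E$ with $g^TA^{-1}(u-d)\le\beta$. Moreover,*

$$\operatorname{vol}E_+\le e^{-1/(32n)}\operatorname{vol}E,\qquad\|A_+\|\le e^{5/(32n^2)}\|A\|.$$

*Proof.* Write $A^{-1}(u-d)=sg+z$ with $z\perp g$. Add $\beta(s+1)(s-\beta)\le0$ to $s^2+\|z\|^2\le1$ and complete the square. This gives

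$$(1+\beta)\Big(s+\frac{\beta(1-\beta)}{2(1+\beta)}\Big)^2+\|z\|^2\le1+\tfrac54\beta^2,$$

which says that $u\in E_+$. The volume ratio is $(1+\frac54\beta^2)^{n/2}(1+\beta)^{-1/2}$. Both estimates follow from $\log(1+\frac54\beta^2)\le\frac54\beta^2$ and $\log(1+\beta)\ge\frac34\beta$. □

The method calls two procedures, Algorithms 3 and 4. We state their properties here and prove them in Section 5. Fix a failure probability $q\in(0,1)$.

**Proposition 2.** *Suppose that all records are admissible and that $f(x)\le f(c)$ for every center $c$. Algorithm 3 uses $O(\lambda)$ function values and returns a point $x^+$ with*

$$f(x^+)\le f(x)-\tfrac\delta8\|x^+-x\|.\tag{6}$$

*It either reports that $\|x^+-c\|>\epsilon/4$ for every center $c$, or returns a record $(c,d,A)$ such that*

$$\|x^+-c\|\le\tfrac34\epsilon,\qquad f(x^++td)>f(x^+)-\tfrac14t\delta.\tag{7}$$

Algorithm 4 works in random *rounds*. We number the rounds consecutively over all calls of the procedure.

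**Proposition 3.** *Let an admissible record and a point $x^+$ satisfy (7). Algorithm 4 stops after $O(n^4\lambda)$ rounds and returns a unit vector $g$. Round $i$ uses $O(\log(2i/q))$ function values and, conditionally on the past, errs with probability at most $q/(2i^2)$. If no round errs, then*

$$g^TA^{-1}(u-d)\le\beta\qquad\text{for all }u\in U(c)\cap E.$$

**Algorithm 2** Variable metric method with stored directions

**Step 0 (Initialization):** Set $x=x_1$ and create the record $(x_1,0,2I)$.

**Step 1 (Line search):** Apply Algorithm 3 and replace $x$ by $x^+$.

**Step 2 (New record):** **If** no record was returned, create the record $(x,0,2I)$ and **go to Step 1**.

**Step 3 (Updating):** Apply Algorithm 4 to the returned record, and update it by (5). **While** $\|d\|>2$ and the record has had fewer than $K$ updates, apply (5) with $g=A^Td/\|A^Td\|$.

**Step 4 (Stopping condition):** **If** this record has had $K$ updates, return its center and **stop**. Otherwise **go to Step 1**.

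Neither $M$ nor $\Delta$ is an input of the algorithm.

**Theorem 2.** *Let $f$ be locally Lipschitz with $\mathcal L$ bounded. Let $L$ be a given Lipschitz constant on $\mathcal L+2\epsilon\mathbb B$, and let $0<\delta\le L$. Algorithm 2 always stops, and the number of function values it uses is bounded by (2). Its output lies in $\mathcal L$ and is $(\epsilon,\delta)$-stationary with probability at least $1-q$.*

*Proof.* Whenever Step 1 is reached, every record has $\|d\|\le2$ and has had at most $32n^2\lambda$ updates. Lemma 2 gives $\|A\|\le2e^{5\lambda}$. Every center is an earlier value of $x$, and $f(x)$ never increases. By induction, the hypotheses of Propositions 2 and 3 hold at every call.

The centers lie in $\mathcal L$ and are more than $\epsilon/4$ apart, so there are at most $M$ of them. By (6) and the triangle inequality, $f$ falls by at least $\epsilon\delta/32$ between the creation of two consecutive centers. Hence there are at most $R$ records.

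Each pass through Step 1 leads to the creation or the update of a record. So there are at most $R(K+1)$ line searches and $RK$ calls of Algorithm 4. These calls perform $O(Rn^6\lambda^2)$ rounds in total, and (2) follows.

With probability at least $1-\sum_iq/(2i^2)\ge1-q$, no round errs. On this event every record satisfies $U(c)\subset E$ at all times. Indeed, the inclusion holds at creation. The first update in Step 3 preserves it by Proposition 3 and Lemma 2. The other updates preserve it because $d^T(u-d)\le0$ when $\|u\|\le2<\|d\|$.

The record that stops the algorithm has

$$\operatorname{vol}E\le e^{-K/(32n)}\operatorname{vol}(2\mathbb B)<e^{-n\lambda}\operatorname{vol}(2\mathbb B)=\operatorname{vol}\Big(\frac{\delta}{2L}\mathbb B\Big).$$

By Lemma 1, its center is $(\epsilon,\delta)$-stationary. □

## 5 Line search algorithms

### 5.1 Search along the stored directions

Set

$$\eta=\tfrac14t\delta,\qquad m=\lceil12\lambda\rceil,\qquad\rho=\frac{\epsilon}{8(m+1)}.$$

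Since $2^m\ge e^{8\lambda}$, we have $2^m\eta\ge\frac14e^{2\lambda}L\epsilon>L\epsilon$.

Let $[y]$ be a nearest point to $y$ in the grid $(\rho/\sqrt n)\mathbb Z^n$, with ties broken by a fixed rule. Then $\|y-[y]\|\le\rho$. The *owner* of a grid point $p$ is the oldest record with $\|p-c\|\le\epsilon/2$, if there is one. Put $W_0(p)=td$ if $p$ has an owner $(c,d,A)$, and $W_0(p)=0$ otherwise. Define

$$W_{j+1}(p)=W_j(p)+W_j\big([p+W_j(p)]\big).\tag{8}$$

Thus $W_j(p)$ is the displacement along a path of $2^j$ steps. Rounding affects only the choice of the record, never the step itself. The resulting discrepancy in position grows with $j$ rather than with $2^j$.

**Algorithm 3** Path search

1. Set $p=[x]$.
2. **For** $j=m-1,\dots,0$: **if** $f(x+W_j(p))\le f(x)-2^j\eta$, replace $(x,p)$ by $(x+W_j(p),[p+W_j(p)])$.
3. **Return** $x^+=x$, together with the owner of $p$ if it exists.

*Proof of Proposition 2.* By (8), $\|W_j(p)\|\le2^{j+1}t$. Each accepted move therefore lowers $f$ by at least $\delta/8$ times its length, which proves (6).

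We next claim the following for $0\le j\le m$: if $\|y-p\|\le(m-j+1)\rho$, then $y+W_j(p)$ either equals $y$ or lies within $\epsilon$ of a center. For $j=0$ this holds because $\epsilon/8+\epsilon/2+2t\le\epsilon$. For $j+1$, apply the claim for $j$ first to $(y,p)$ and then to $(y+W_j(p),[p+W_j(p)])$.

Every point within $\epsilon$ of a center $c$ has value at least $f(c)-L\epsilon\ge f(x)-L\epsilon$. Hence the two conditions

$$\|x-p\|\le(m-j+1)\rho,\qquad f(x+W_j(p))>f(x)-2^j\eta\tag{9}$$

hold initially with $j=m$.

Suppose that (9) holds with $j+1$ in place of $j$ before pass $j$. If the move is rejected, then (9) holds for $j$. If it is accepted, the new pair $(x',p')$ satisfies $\|x'-p'\|\le\|x-p\|+\rho$ and

$$f(x'+W_j(p'))=f(x+W_{j+1}(p))>f(x)-2^{j+1}\eta\ge f(x')-2^j\eta.$$

So (9) holds with $j=0$ at the end. If $p$ has an owner, this gives (7). Otherwise every center is farther than $\epsilon/2-\epsilon/8$ from $x^+$. □

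**Remark.** The $2^m$ steps are never listed. All $W_j$ vanish at points without an owner, and for fixed $n$ there are $O(R\lambda^n)$ other grid points. So (8) can be tabulated level by level. For fixed $n$, the number of arithmetic and rounding operations in Algorithm 2 is therefore polynomial in $R$, $\lambda$ and $\log(1/q)$.

### 5.2 Search for a cut

It remains to turn the failed step (7) into a cut. Sampling gradients along the step, as in [6], uses on the order of $L/\delta$ samples. Instead, we search for a short segment of almost maximal weighted slope.

For $(\tau,y)\in\mathbb R\times\mathbb R^n$, put

$$G(\tau,y)=f\Big(x^++\tau d+\frac{Ay}{4n}\Big)+\frac{\delta\tau}{2}.$$

A *segment* $(a,h,w)$ joins $a\in\mathbb R^{1+n}$ to $a+h(1,w)$, where $h>0$ and $\|w\|<1$. Its *score* is

$$S=\psi\,\frac{G(a+h(1,w))-G(a)}{h},\qquad\text{where }\psi=1-\|w\|^2.$$

Let $\gamma=10^{-5}n^{-4}$ and $\theta=20\gamma n^{3/2}$. Each $(\alpha,b)$ in the cube $C=[-\theta\psi,\theta\psi]^{1+n}$ defines the point

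$$z(\alpha,b)=a+h\big((\tfrac12+\alpha)(1,w)+(0,b)\big).$$

Joining this point to the two endpoints gives two *halves*,

$$\Big(a,\ h(\tfrac12+\alpha),\ w+\frac{b}{\frac12+\alpha}\Big),\qquad\Big(z(\alpha,b),\ h(\tfrac12-\alpha),\ w-\frac{b}{\frac12-\alpha}\Big).$$

The halves are again segments. To see this, write the last entry of a half as $w+\zeta$, so that $\|\zeta\|\le4\theta\sqrt n\,\psi$. Then $1-\|w+\zeta\|^2=\psi(1-s)$, where

$$s=\frac{2w^T\zeta+\|\zeta\|^2}{\psi},\qquad|s|\le9\theta\sqrt n<\tfrac12.$$

Using $(1-s)^{-1}\le1+s+2s^2$ and $178\theta^2n\le\gamma$, we also obtain

$$\frac{\psi}{1-\|w+\zeta\|^2}\le1+\gamma+\frac{2w^T\zeta}{\psi}.\tag{10}$$

**Algorithm 4** Cut search

1. Start with the segment $(0,t,0)$.
2. **Round $i$.** Draw $\lceil3\log(2i^2/q)\rceil$ independent uniform points of $C$, and compute the scores of the corresponding halves. **If** some half has score greater than $(1+\gamma)S$, make it the current segment and begin a new round.
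3. Otherwise **return** $g=\hat w$, or any unit vector if $w=0$.

Let $Z\subset C$ be the set of parameters for which both halves have score at most $(1+\gamma)S$. A round *errs* if $\operatorname{vol}Z\le\frac23\operatorname{vol}C$ and yet all its samples lie in $Z$.

*Proof of Proposition 3.* Each sample costs one function value. The error probability of round $i$ is at most $(2/3)^{3\log(2i^2/q)}\le q/(2i^2)$.

By induction, every endpoint $(\tau,y)$ of a current segment or of one of its halves satisfies $\|y\|\le\tau\le t$. For $\|w\|\le1$, admissibility gives $\|d+Aw/(4n)\|\le e^{5\lambda}$. The corresponding arguments of $f$ are thus within $te^{5\lambda}=\epsilon/4$ of $x^+$, and so lie in $c+\epsilon\mathbb B$.

It follows that every score is at most $Le^{5\lambda}+\delta/2$. By (7), the first score exceeds $\delta/4$. The ratio of these two numbers is at most $e^{7\lambda}$, so there are $O(\lambda/\gamma)=O(n^4\lambda)$ rounds.

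Let $(a,h,w)$ be the final segment, and assume that the last round does not err. Then $\operatorname{vol}Z>\frac23\operatorname{vol}C$. Take $u\in U(c)\cap E$ and put $w_u=4nA^{-1}(u-d)$, so that $\|w_u\|\le4n$. We claim that

$$w^Tw_u<2\|w\|^2.\tag{11}$$

This implies $w\ne0$ and $\hat w^Tw_u<2$, which is the assertion of the proposition.

Suppose that (11) fails. Put $\kappa=2\gamma\psi$ and $v=\kappa(1,w_u-w)$. Then $\|v\|_1\le6\kappa n^{3/2}=0.6\,\theta\psi$, and hence

$$\operatorname{vol}\big(C\cup(C-v)\big)\le1.3\operatorname{vol}C.$$

The sets $Z$ and $Z-v$ must therefore meet. Choose $(\alpha,b)\in Z$ with $(\alpha',b')=(\alpha,b)+v\in Z$, and let $z,z'$ be the corresponding points.

We have $z'-z=h\kappa(1,w_u)$, so the argument of $f$ changes by $h\kappa u$ between them. Since $u\in U(c)$, inequality (3) gives $G(z')\le G(z)$.

Let $a'=a+h(1,w)$ and $\sigma=G(a')-G(a)>0$. The definition of $Z$ and (10) give

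$$G(z)-G(a)\le(1+\gamma)\sigma\Big[(\tfrac12+\alpha)(1+\gamma)+\frac{2w^Tb}{\psi}\Big],$$

$$G(a')-G(z')\le(1+\gamma)\sigma\Big[(\tfrac12-\alpha')(1+\gamma)-\frac{2w^Tb'}{\psi}\Big].$$

The sum of the left sides is at least $\sigma$. Therefore

$$1\le(1+\gamma)\Big[(1-\kappa)(1+\gamma)-\frac{2\kappa\,w^T(w_u-w)}{\psi}\Big].$$

Since (11) fails, $2w^T(w_u-w)\ge2\|w\|^2\ge1-\psi$. The bracket is then at most $1+\gamma-\kappa/\psi=1-\gamma$. We obtain $1\le1-\gamma^2$, a contradiction. □

## 6 Lower bounds

An oracle is *local* if its answer at $x$ is the same for any two functions that agree near $x$. This covers function values, subdifferentials and higher derivatives. By scaling, we may take $\epsilon=1$.

**Theorem 3.** *Fix $n\ge2$, and let $N$ be a sufficiently large power of two. Consider randomized algorithms that use a local oracle and succeed with probability at least $2/3$. The implied constants below depend only on $n$.*

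*(a) Let $\delta\le1/(4N)$. On $3N$-Lipschitz functions with $\Delta=1$ and $M=O(N)$, finding a $(1,\delta)$-stationary point takes $\Omega(N/\log^2N)$ queries in the worst case.*

*(b) Let $\ell=\lfloor n/2\rfloor$ and $\delta\le1/(4N^\ell)$. On $2$-Lipschitz functions with $\operatorname{diam}\mathcal L=O(N)$, finding a $(1,\delta)$-stationary point that lies in $\mathcal L$ takes $\Omega(N^\ell/\log^{\ell+1}N)$ queries in the worst case.*

For $\delta=1/(4N)$ in part (a), both terms in the definition of $R$ are $O(N)$, and $\lambda=O(\log N)$. Thus (2) is optimal up to logarithms in fixed dimension. Part (b) shows that, for output in $\mathcal L$, the factor $M$ cannot be replaced by a power of the diameter whose exponent is independent of $n$.

The proof hides a valley along an unpredictable path [3, 11], as is done for smooth functions in [4]. The coupling is a form of Aaronson's adversary argument [1], and the folding in part (b) follows the clock construction of [21].

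Let $N=2^J$, $\ell\ge1$ and $T=N^\ell$. Let $\zeta_{ij}$ be independent and uniform in the unit ball of $\mathbb R^\ell$. For $0\le\tau\le T$, define

$$\phi(\tau)=\frac1{200J}\sum_{j=1}^J\sum_{i\ge1}2^j\zeta_{ij}\big(1-|2^{-j}\tau-i|\big)_+.$$

Then $\phi(0)=0$, $\|\phi\|\le N$, and $\phi$ is $0.01$-Lipschitz. We say that a pair $(\tau,z)$ *hits* $\phi$ if $\|z-\phi(\tau)\|\le300$.

**Lemma 3.** *Suppose that each query determines a pair $(\tau,z)$. Suppose also that its answer depends only on $\phi$ near $\tau$, and is the same for all paths that the pair does not hit. Then finding $z$ such that $(T,z)$ hits $\phi$, with probability at least $2/3$, takes $\Omega(T/J^{\ell+1})$ queries.*

*Proof.* Choose $s$ uniformly in $[0,T]$. Obtain $\phi'$ from $\phi$ by resampling all $\zeta_{ij}$ with $(i-1)2^j>s$. Given $s$, the two paths are exchangeable, and they agree near every $\tau\le s$.

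Suppose that $\tau-s\ge4$. Let $j\le J$ be largest with $2^j\le(\tau-s)/2$, and let $i$ be an integer nearest to $2^{-j}\tau$. Then $\zeta_{ij}$ is resampled, and its coefficient in $\phi'(\tau)$ is at least $\min\{\tau-s,N\}/(1600J)$. Consequently, for each pair $(\tau,z)$,

$$\Pr\big(\tau>s\text{ and }(\tau,z)\text{ hits }\phi'\mid\phi\big)\le\frac1T\int_0^T\min\Big\{1,\Big(\frac{C_0J}{\min\{r,N\}}\Big)^{\ell}\Big\}\,dr\le\frac{C_1J^{\ell+1}}{T},$$

where $C_0$ is absolute and $C_1$ depends only on $\ell$.

Run an algorithm with $Q$ queries on both paths, using the same random bits. Regard its output as one more query, with $\tau=T$. The probability that either run makes a query with $\tau>s$ that hits the other path is at most $2(Q+1)C_1J^{\ell+1}/T$.

Outside this event the two runs coincide, by induction on the queries, and their common output almost surely hits neither path. Hence $2(Q+1)C_1J^{\ell+1}/T\ge2/3$. □

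*Proof of Theorem 3.* (a) Take $\ell=1$ and $T=N\ge1000$, and regard $\phi$ as a path in $\mathbb R^{n-1}$. For $x=(\tau,z)\in\mathbb R\times\mathbb R^{n-1}$, let $\bar\tau$ be the projection of $\tau$ onto $[0,T]$. Put

$$\pi(x)=(\bar\tau,\phi(\bar\tau)),\qquad r(x)=\|x-\pi(x)\|,$$

and define

$$P(x)=\frac{|\tau-T|}{T}+(r(x)-100)_++2T(r(x)-200)_+,\qquad f(x)=\min\{P(x),\ 200+\|x\|\}.$$

The function $f$ is $3T$-Lipschitz. With $x_1=0$ we have $\Delta=1$ and $\mathcal L\subset\{r\le101\}$, so $M=O(T)$. Moreover, $f=P$ where $r\le200$, and $f=200+\|x\|$ where $r\ge202$. Thus queries satisfy the hypothesis of Lemma 3 with the pair $(\bar\tau,z)$.

We now locate the stationary points. Fix $x$, and put $\nu=(x-\pi(x))/r(x)$ when $r(x)>0$. The map $y\mapsto y-\pi(y)$ is $1.01$-Lipschitz. Almost everywhere, $\nabla r(y)$ is within $0.01$ of $(y-\pi(y))/r(y)$. Therefore

$$r(x)>50\quad\Longrightarrow\quad\|\nabla r-\nu\|\le0.1\ \text{ almost everywhere on }x+2\mathbb B.\tag{12}$$

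Suppose first that $r(x)\le150$ and $|\tau-T|>2$. Let $e_0=(\operatorname{sign}(T-\tau),0)$. Take $u=e_0$ if $r(x)\le50$, and $u=e_0-\nu$ otherwise. In the second case $e_0^T\nu\le0$, so $e_0^Tu\ge1$ and, by (12), $\nabla r^Tu\le-0.8$. In both cases $\nabla f^Tu\le-1/T$ almost everywhere on $x+2\mathbb B$.

Suppose next that $r(x)>150$. Then $\|x\|>148$, and

$$\nu^Tx=r(x)+\nu^T\pi(x)\ge-\|\phi(\bar\tau)\|\ge-0.01\|x\|.$$

Take $u=-\nu-\hat x$. Almost everywhere on $x+2\mathbb B$, both $r$ and $\|\cdot\|$ have derivative at most $-0.79$ along $u$. Since $r>100$ on this ball, $\nabla f^Tu\le-1/2$ there.

In all these cases $\|u\|\le2$, so $\operatorname{dist}(0,\partial_1f(x))\ge1/(2T)$. Every $(1,\delta)$-stationary point therefore has $|\tau-T|\le2$ and $r(x)\le150$. For such a point $(T,z)$ hits $\phi$, and Lemma 3 applies.

(b) Write $x=(y,z)\in\mathbb R^{n-\ell}\times\mathbb R^\ell$. Take a Hamiltonian path in a cubic grid in $\mathbb R^{n-\ell}$ with $N$ points per side and spacing $10^5$. Round its corners by circular arcs of radius $10^4$. Since $n-\ell\ge\ell$, part of this path is a unit speed curve $\Gamma:[-10T,12T]\to\mathbb R^{n-\ell}$ of diameter $O(N)$.

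Each $y$ within distance $300$ of the curve has a unique nearest point $\Gamma(\tau(y))$. Away from the two ends, $\nabla\tau=a\Gamma'(\tau)$ almost everywhere, with $0.9\le a\le1.1$. On this tube put

$$\pi(x)=(\Gamma(\tau),\phi(\bar\tau)),\qquad r=\|x-\pi(x)\|,\qquad f(x)=\min\Big\{10,\ \frac{|\tau-T|}{T}+(r-100)_+\Big\},$$

and set $f=10$ elsewhere. Then $f$ is $2$-Lipschitz. For $x_1=(\Gamma(0),0)$, the level set has diameter $O(N)$. Queries in the tube satisfy the hypothesis of Lemma 3 with the pair $(\bar\tau,z)$, and the answers to all other queries do not depend on $\phi$.

Let $x\in\mathcal L$ have $|\tau-T|>3$. On $x+2\mathbb B$ we have $f<10$, the sign of $\tau-T$ is constant, and $\Gamma'(\tau)$ varies by less than $0.001$. Estimate (12) still holds, since the constants $1.01$ and $0.01$ used to derive it become $1.011$ and $0.011$.

Put $e_0=\operatorname{sign}(T-\tau)(\Gamma'(\tau),0)$, which is orthogonal to $\nu$, and choose $u$ as in the first case of (a). Then $\|u\|\le2$ and $\nabla f^Tu\le-0.8/T$ almost everywhere on $x+2\mathbb B$. So $x$ is not $(1,\delta)$-stationary.

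Every $(1,\delta)$-stationary point in $\mathcal L$ therefore has $|\tau-T|\le3$ and $r\le101$. Again $(T,z)$ hits $\phi$, and Lemma 3 completes the proof. □

## 7 Conclusion

For a locally Lipschitz function with a bounded level set, a known Lipschitz bound and a fixed radius, randomization and exact function values suffice to reach Goldstein tolerance $\delta$ at a cost polylogarithmic in $1/\delta$. Changing the matrices of the Goldstein quasi-Newton method cannot achieve this. Storing the directions and searching along the path they generate does. In fixed dimension $n\ge2$, the dependence on the packing number of the level set is optimal up to logarithms.

The results are theoretical, and the factor $n^6$ and the constants have not been optimized. The best power of $\log(1/\delta)$ remains open. So does the best bound in terms of the diameter $D$ of the level set alone: for output in $\mathcal L$, Theorems 2 and 3 place the exponent of $D/\epsilon$ between $\lfloor n/2\rfloor$ and $n$.

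## References

1. Aaronson, S. *Lower bounds for local search by quantum arguments*, SIAM J. Comput. 35 (2006), 804–824.
2. Akbari, Z. *An extension of the quasi-Newton method for minimizing locally Lipschitz functions*, Iran. J. Numer. Anal. Optim. 9(2) (2019), 123–139.
3. Benjamini, I., Pemantle, R. and Peres, Y. *Unpredictable paths and percolation*, Ann. Probab. 26 (1998), 1198–1211.
4. Bubeck, S. and Mikulincer, D. *How to trap a gradient flow*, Conference on Learning Theory, 2020.
5. Clarke, F.H. *Optimization and nonsmooth analysis*, Wiley, 1983.
6. Davis, D., Drusvyatskiy, D., Lee, Y.T., Padmanabhan, S. and Ye, G. *A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions*, NeurIPS, 2022; arXiv:2112.06969.
7. Davis, D. and Jiang, L. *A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth*, Found. Comput. Math., published online 2024.
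8. Fitzpatrick, S. *Differentiation of real-valued functions and continuity of metric projections*, Proc. Amer. Math. Soc. 91 (1984), 544–548.
9. Goldstein, A.A. *Optimization of Lipschitz continuous functions*, Math. Program. 13 (1977), 14–22.
10. Grötschel, M., Lovász, L. and Schrijver, A. *Geometric algorithms and combinatorial optimization*, Springer, 1988.
11. Häggström, O. and Mossel, E. *Nearest-neighbor walks with low predictability profile and percolation in 2+ε dimensions*, Ann. Probab. 26 (1998), 1212–1231.
12. Kong, S. and Lewis, A.S. *Lipschitz minimization and the Goldstein modulus*, preprint, 2024.
13. Kornowski, G. *The complexity of finding stationary points in nonsmooth nonconvex optimization*, arXiv:2609.17780, 2026.
14. Kornowski, G. and Shamir, O. *An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization*, J. Mach. Learn. Res. 25 (2024); arXiv:2307.04504.
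15. Mahdavi-Amiri, N. and Yousefpour, R. *An effective nonsmooth optimization algorithm for locally Lipschitz functions*, J. Optim. Theory Appl. 155 (2012), 180–195.
16. Papadimitriou, C.H. and Roughgarden, T. *Computing correlated equilibria in multi-player games*, J. ACM 55(3) (2008), Article 14.
17. Preiss, D. *Differentiability of Lipschitz functions on Banach spaces*, J. Funct. Anal. 91 (1990), 312–345.
18. Scarf, H. *The approximation of fixed points of a continuous mapping*, SIAM J. Appl. Math. 15 (1967), 1328–1343.
19. Vavasis, S.A. *Black-box complexity of local minimization*, SIAM J. Optim. 3 (1993), 60–80.
20. Zhang, J., Lin, H., Jegelka, S., Sra, S. and Jadbabaie, A. *Complexity of finding stationary points of nonconvex nonsmooth functions*, International Conference on Machine Learning, 2020.
21. Zhang, S. *Tight bounds for randomized and quantum local search*, SIAM J. Comput. 39 (2009), 948–977.
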